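# Blockmodel approximation of a graphon among fake vertices: The threshold for efficient consistent estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Airoldi, Costa and Chan proved that a piecewise Lipschitz graphon can be estimated consistently, in polynomial time, from two or more clean graphs on $n$ vertices. We determine how many fake vertices an adversary can add before efficient consistent estimation becomes impossible. We give a polynomial-time estimator that needs only one graph and is consistent on the genuine pairs whenever the number of fake vertices is $s=o(n^{3/2})$. Almost all observed vertices may therefore be fake. For $s\le n$ its mean squared error is $O(n^{-2/3}+\sqrt{s\log n}/n)$, whereas earlier robust bounds contain a term $s/n$. Under the planted clique conjecture, the condition $s=o(n^{3/2})$ is also necessary, already for blockmodels with three blocks.

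## 1 Introduction

Network data seldom contain only the population one wants to study. Online platforms host accounts that were created to mislead, that imitate the links of real users, and that may outnumber them. This paper asks how many such vertices an efficient non-parametric method can tolerate.

The model comes from the theory of exchangeable arrays and graph limits (Aldous, 1981; Lovász and Szegedy, 2006). Given a *graphon* $w:[0,1]^2\to[0,1]$, draw independent uniform labels $u_1,\dots,u_n$. Then draw directed graphs $G_1,\dots,G_T$ with conditionally independent entries

$$G_t[i,j]\sim\mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=w(u_i,u_j),\qquad i,j\in[n].$$

The main theorem of Airoldi, Costa and Chan (2013) says that, for piecewise Lipschitz $w$ and at least two graphs, an efficient blockmodel approximation estimates $P$ with vanishing mean squared error (MSE) and mean absolute error (MAE).

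For clean data, rates are now known from a single graph. The minimax MSE for Lipschitz graphons is of order $\log n/n$ (Gao et al., 2015). In polynomial time, neighborhood smoothing attains $\sqrt{\log n/n}$ (Zhang et al., 2017), and singular value thresholding (USVT) attains $n^{-2/3}$ (Chatterjee, 2015; Xu, 2018). Luo and Gao (2024) give evidence that efficient methods cannot reach the minimax rate.

The closest robust results allow $s$ bad vertices and, for dense graphs, give an error of order $(k+s)/n$. Gaucher et al. (2021) prove this for rank-$k$ models whose outliers have independent edges. Chen et al. (2024) prove it for balanced $k$-block models with adversarial vertices, under a loss that includes those vertices. Neither bound vanishes unless $s=o(n)$. Node corruptions have also been studied for edge densities (Acharya et al., 2022) and community detection (Liu and Moitra, 2022). When most data are adversarial, the usual goal is a list of candidate answers (Charikar et al., 2017).

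Our question is whether a *single* estimate, computed in polynomial time, can be accurate on the genuine pairs when the genuine vertices cannot be identified. Theorems 3 and 4 show that, under the planted clique conjecture, **this is possible if and only if $s=o(n^{3/2})$.** The positive direction is unconditional. Up to a factor $\sqrt{\log n}$, our estimator has the following error.

| Fake vertices | MSE | Comparison |
|---|---|---|
| $s\le n^{2/3}$ | $n^{-2/3}$ | the rate of USVT on clean data |
| $n^{2/3}\le s\le n$ | $\sqrt s/n$ | optimal among all one-graph estimators |
| $n\le s=o(n^{3/2})$ | $s/n^{3/2}$ | consistent up to the computational threshold |

In terms of the total number $N$ of vertices, the threshold is $n\asymp N^{2/3}$. The same exponent arose for semi-random planted clique (Charikar et al., 2017), where it was later lowered to $1/2+\varepsilon$ (Buhai et al., 2023). In that model, edges leaving the planted set are random. Here the adversary controls them, and the exponent $2/3$ cannot be lowered.

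The estimator first trims the graph to a core on which USVT works. On the remaining pairs, all plausible blockmodels vote, through a semidefinite relaxation. Several ingredients are borrowed:

- Trimming follows spectral filtering (Diakonikolas et al., 2016; Acharya et al., 2022).
- The voting weights use the optimality condition of Kiefer and Wolfowitz (1960). Spreading out a relaxed solution is also the idea behind list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020).
- The relaxation uses partial transposes (Peres, 1996), and resolutions are combined as in Lepski (1990).
- The lower bounds use overlapping planted sets, as in Steinhardt (2017), and graph cloning, as in Brennan et al. (2019).

## 2 Robust blockmodel voting: Procedure

### 2.1 Assumptions on graphons and on the adversary

We write $w\in\mathcal W(Q,L)$ if $[0,1]$ splits into at most $Q$ disjoint intervals such that, on each product of two of them,

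$$|w(x,y)-w(x',y')|\le L(|x-x'|+|y-y'|).$$

The case $L=0$ gives the blockmodels with $Q$ blocks.

The adversary sees $w$, the labels and the graphs. It keeps a set $H\subseteq[n]$ of *genuine* vertices and leaves the entries among them unchanged. It then adds at most $s$ *fake* vertices, chooses all entries that involve a fake vertex, and renames the vertices. We observe the resulting graphs on a set $V$ of size $N\le n+s$, and identify $H$ with its unknown image in $V$. Pure insertion is the case $H=[n]$. Rewiring $s$ vertices is the case where $s$ vertices are dropped and $s$ are added.

**Definition 1.** For an estimate $\widehat w\in[0,1]^{V\times V}$, let

$$\mathrm{MSE}(\widehat w)=\frac1{n^2}\sum_{i,j\in H}(\widehat w_{ij}-P_{ij})^2,\qquad \mathrm{MAE}(\widehat w)=\frac1{n^2}\sum_{i,j\in H}|\widehat w_{ij}-P_{ij}|.$$

The risk $\mathcal R_n(\widehat w;s)$ is the supremum of $\mathbb E[\mathrm{MSE}(\widehat w)]$ over $w\in\mathcal W(Q,L)$ and all adversaries.

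For $H=[n]$ these are the losses of Airoldi et al. Since $\mathrm{MSE}\le\mathrm{MAE}\le\sqrt{\mathrm{MSE}}$, consistency means the same for both.

Our estimator uses only the first observed adjacency matrix, denoted $A$. It knows $n,Q,L$ but not $s$. Below, $\|\cdot\|$ is the operator norm and $C$ denotes absolute constants. Put

$$E=G_1-P,\quad \lambda=5\sqrt n,\quad k=Q+\lceil(4L^2n)^{1/3}\rceil,\quad k_m=Q+\lceil4Lm\rceil,\quad \mathbb G_m=\{0,\tfrac1m,\dots,1\}.$$

### 2.2 Trimming the vertices

Start with $V_0=V$, and let $\tau=48\sqrt n$. Let $\bar A=U\Sigma W^\top$ be the part of the singular value decomposition of $A_{V_0\times V_0}$ with singular values above $\tau$, and let $r$ be its rank. If $r>4k$, delete one vertex from $V_0$, choosing $i$ with probability

$$\frac{\|U_{i\cdot}\|_2^2+\|W_{i\cdot}\|_2^2}{2r},$$

and repeat. When $r\le4k$, stop and let $\mathcal D=V^2\setminus V_0^2$ be the set of remaining pairs.

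Trimming also deletes genuine vertices, possibly all of them when $s\ge n$. Giving up on $\mathcal D$ would lead to an error bound of order $s/n$. The next step estimates these pairs.

### 2.3 Voting on the remaining pairs

At resolution $1/m$, the genuine rows fall into $k_m$ classes. Each class forms a *strip*, in which every genuine column has one value in $\mathbb G_m$. Up to $1/m$ in each entry, the strip differs from these values by noise of norm at most $\lambda$.

Many other parts of $A$ may admit such a description. We let all of them vote, using the following convex relaxation.

The *levels* are the powers of two $m$ with $1\le m\le n$. At level $m$, vectors are indexed by pairs $(i,c)$ with $i\in V$ and $c=(j,v)\in V\times\mathbb G_m$. The *partial transpose* of a symmetric matrix indexed by pairs is

$$X^\Gamma[(i,c),(i',c')]=X[(i,c'),(i',c)].$$

The variables are a matrix $\mu\in[0,1]^{V\times V}$ shared by all levels and, at each level, two vectors $p,z$ and two symmetric matrices $X,Z$. Think of $p_{ijv}$ as the vote for value $v$ at the pair $(i,j)$, and of $z$ as the noise. The constraints at level $m$ are

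$$\sum_v p_{ijv}=\mu_{ij},\qquad |z_{ijv}-(A_{ij}-v)p_{ijv}|\le p_{ijv}/m, \tag{1}$$

$$pp^\top\preceq k_mX,\qquad X^\Gamma\succeq0,\qquad X[(i,j,v),(i,j,v')]=p_{ijv}\mathbf 1\{v=v'\}, \tag{2}$$

$$zz^\top\preceq k_mZ,\qquad Z^\Gamma\preceq\lambda^2\operatorname{diag}(p). \tag{3}$$

Constraint (1) forces $p\ge0$. We maximize $\sum_{e\in\mathcal D}\log\mu_e$, which prevents any plausible description from being ignored.

### 2.4 Main algorithm

**Algorithm 1 (Robust blockmodel voting).**

1. Trim the graph. On $V_0^2$, output $\bar A$ clipped to $[0,1]$.
2. Find a point satisfying (1)–(3) at all levels whose objective is within $1/10$ of the maximum.
3. For $e\in\mathcal D$ and each level $m$, let $\widetilde w_e^{\,m}$ be a median of $\mathbb G_m$ under the weights $(p_{ev})_v$.
4. For $e\in\mathcal D$, start from $1/2$ and project successively onto the intervals $[\widetilde w_e^{\,m}-4/m,\ \widetilde w_e^{\,m}+4/m]$, from the largest level to the smallest. Output the result.

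Appendix B shows that Step 2 takes time polynomial in $n+N$. As usual, we count a singular value decomposition as a polynomial-time operation.

## 3 Robust blockmodel voting: Theory of estimation

We analyze the two stages separately and then combine them. Complete proofs are in the appendices.

### 3.1 Analysis of the trimming

The upper bounds use the model only through three standard facts.

**Lemma 1.** *Let $w\in\mathcal W(Q,L)$.*

(a) *Some matrix $B$ of rank at most $k$ satisfies $\|P-B\|_F^2\le kn$.*

(b) *For each integer $m\ge1$, there are a partition of $[n]$ into at most $k_m$ classes and a matrix $B^m$, constant on products of classes and with entries in $\mathbb G_m$, such that $\max_{i,j}|P_{ij}-B^m_{ij}|\le1/m$.*

(c) *The event $\mathcal E=\{\|E\|\le\lambda\}$ has probability at least $1-e^{-n}$.*

**Theorem 1.** *Fix any data for which $\mathcal E$ holds. The trimming deletes at most $24s$ vertices in expectation, and its output always satisfies*

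$$\sum_{i,j\in H\cap V_0}(\bar A_{ij}-P_{ij})^2\le Ckn.$$

The genuine submatrix has few large singular values. An excess of them therefore forces a constant share of the singular vectors' mass onto fake vertices.

### 3.2 Analysis of the votes

The next theorem says that genuine pairs receive few wrong votes, and that few genuine pairs receive a small total vote.

**Theorem 2.** *On $\mathcal E$, the point found in Step 2 satisfies, at every level $m$,*

$$\sum_{e\in H^2}\ \sum_{v:\,|v-P_e|\ge4/m}p_{ev}\le8\lambda^2k_m^2m^2. \tag{4}$$

*It also satisfies*

$$\sum_{e\in\mathcal D\cap H^2}\frac1{\mu_e}\le2|\mathcal D|. \tag{5}$$

The right side of (4) does not depend on the number of fake vertices.

### 3.3 Consistency of $\widehat w$

Applying the Cauchy–Schwarz inequality to (4) and (5) gives our main upper bound.

**Theorem 3.** *Let $\eta=\sqrt{s(n+s)/n^3}$. For all $n,s,Q,L$, Algorithm 1 satisfies*

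$$\mathcal R_n(\widehat w;s)\le C\left[\frac Qn+\Big(\frac Ln\Big)^{2/3}+\eta\Big(Q+L\sqrt{\log(2+1/\eta)}\Big)\right],$$

*where the last term is zero if $s=0$. In particular, for fixed $Q,L$ and $s=o(n^{3/2})$,*

$$\mathbb E[\mathrm{MSE}(\widehat w)]\to0\qquad\text{and}\qquad\mathbb E[\mathrm{MAE}(\widehat w)]\to0,$$

*uniformly over graphons and adversaries.*

For example, if 99% of the vertices are rewired, the MSE on the intact pairs is still $O(\sqrt{\log n/n})$.

## 4 Limits of efficient estimation

### 4.1 The threshold is sharp

We use the planted clique conjecture (Jerrum, 1992; Kučera, 1995) in the non-uniform version of the form used for average-case reductions (Brennan and Bresler, 2020).

**Planted clique conjecture.** *Let $\kappa_M=o(\sqrt M)$. For every sequence of randomized circuits of size polynomial in $M$, the acceptance probabilities on $G(M,1/2)$ with and without a uniformly placed $\kappa_M$-clique differ by $o(1)$.*

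**Theorem 4.** *Assume the conjecture. Fix $Q\ge3$, $L\ge0$ and the number $T\ge1$ of graphs, and let $s_n\ge n$. Every polynomial-time estimator satisfies*

$$\liminf_{n\to\infty}\frac{\mathcal R_n(\widehat w;s_n)}{\min\{1,\ s_n^{4/3}/n^2\}}>0.$$

*This holds even if the adversary only inserts vertices. If $s_n/n^{3/2}\to\infty$, every such estimator is inconsistent for one of two fixed blockmodels.*

The proof overlays blown-up copies of two random matrices. A planted all-ones block in the first produces a dense genuine graph, and the second matrix supplies its independent noise. A planted block in the second produces a less dense genuine graph, with noise supplied by the first. An accurate estimator would reveal which matrix was planted.

**Corollary 1.** *Assume the conjecture, and fix $Q\ge3$, $L\ge0$ and $T\ge1$. A polynomial-time estimator with $\mathcal R_n(\widehat w;s_n)\to0$ exists if and only if $s_n=o(n^{3/2})$.*

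*Proof.* Sufficiency is Theorem 3. If $s_n\ge cn^{3/2}$ along a subsequence, apply Theorem 4 to $\max\{s_n,n\}$. ∎

### 4.2 Comparison with unlimited computation

Two auxiliary bounds help to interpret these theorems.

**Proposition 1.** *Fix $Q\ge3$ and $L\ge0$, and let $T=1$.*

(a) *If $s\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, some estimator, with no limit on its running time, has vanishing risk.*

(b) *If $256\le s\le n$, every estimator has risk at least $\sqrt s/(512n)$.*

By (a), the barrier at $n^{3/2}$ is computational. By (b), Algorithm 1 is within a factor $O(\sqrt{\log n})$ of the best possible estimator when $n^{2/3}\le s\le n$. For blockmodels and $256\le s\le n$, it is within a constant factor.

## 5 Concluding remarks

Efficient consistent graphon estimation needs only one graph and survives $o(n^{3/2})$ fake vertices. If planted cliques are hard to detect, this range cannot be enlarged.

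The exact polynomial-time rate for $n<s<n^{3/2}$ remains open. Up to a logarithm, our upper bound is $s/n^{3/2}$, while Theorem 4 gives $(s/n^{3/2})^{4/3}$. The semidefinite program is also large, and we make no claim about its practical performance.

## A Proofs for Section 3.1

**Proof of Lemma 1.** Cut $[0,1]$ at the endpoints of the pieces and at the multiples of $1/h$. This gives at most $Q+h-1$ intervals, and $w$ varies by at most $2L/h$ on each product of their interiors. Almost surely no label is a cut point.

For (a), take $h=\max\{1,\lceil(4L^2n)^{1/3}\rceil\}$ and replace $w$ on each product by one of its values. The squared error is at most $4L^2n^2/h^2\le kn$.

For (b), take $h=\max\{1,\lceil4Lm\rceil\}$, do the same, and round to $\mathbb G_m$. Each of the two steps changes an entry by at most $1/(2m)$.

For (c), take a $1/4$-net of the unit sphere with at most $9^n$ points. Then $\|E\|\le2\max x^\top Ey$, with $x,y$ ranging over the net. Given the labels, Hoeffding's inequality yields $\Pr[x^\top Ey>t]\le e^{-2t^2}$. With $t=\lambda/2$, the union bound is $81^ne^{-12.5n}\le e^{-n}$. ∎

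**Proof of Theorem 1.** Write $\sigma_j$ for the $j$th largest singular value. By Lemma 1(a),

$$\sigma_{2k+1}(P)\le\sigma_{k+1}(P-B)\le\sqrt n.$$

On $\mathcal E$, every submatrix of $G_1$ therefore has at most $2k$ singular values above $6\sqrt n=\tau/8$.

Consider one round. Write $A_{V_0\times V_0}=U\Sigma W^\top+R$, so that $\|R\|\le\tau$, $U^\top R=0$ and $RW=0$. Let $J$ be the coordinate projection onto the fake vertices in $V_0$, and put $a=\|JU\|_F^2$ and $b=\|JW\|_F^2$. Then

$$U^\top(I-J)A_{V_0\times V_0}(I-J)W=(I-U^\top JU)\,\Sigma\,(I-W^\top JW)+U^\top JRJW.$$

Write this identity of $r\times r$ matrices as $Y_0=Y_1+Y_2$. Each term is controlled on a large subspace.

- The matrix $Y_0$ is a compression of a zero-padded submatrix of $G_1$. Thus $\|Y_0x\|_2\le\tau\|x\|_2/8$ on a subspace of codimension at most $2k$.
- The nuclear norm of $Y_2$ is at most $\tau\sqrt{ab}\le\tau(a+b)/2$. Thus $\|Y_2x\|_2\le\tau\|x\|_2/8$ on a subspace of codimension at most $4(a+b)$.
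- Let $S_U$ be spanned by the eigenvectors of $I-U^\top JU$ with eigenvalue at least $1/2$, and define $S_W$ likewise. Their codimensions are at most $2a$ and $2b$. If $0\ne x\in S_W$ and $\Sigma(I-W^\top JW)x\in S_U$, then $\|Y_1x\|_2>\tau\|x\|_2/4$. These conditions define a subspace of codimension at most $2(a+b)$.

No nonzero vector lies in all three subspaces, so $r\le2k+6(a+b)$.

If $r>4k$, this gives $a+b\ge r/12$. The deleted vertex is then fake with conditional probability $(a+b)/(2r)\ge1/24$. At most $s$ fake vertices can be deleted, so summing over rounds bounds the expected number of deletions by $24s$.

At termination, let $D$ be the restriction of $\bar A-P$ to $(H\cap V_0)^2$. Then $\|D\|\le\tau+\lambda$. Also, $D$ is within Frobenius distance $\sqrt{kn}$ of the restriction of $\bar A-B$, which has rank at most $5k$. By the Eckart–Young theorem,

$$\|D\|_F^2\le5k(\tau+\lambda)^2+kn\le Ckn.\qquad∎$$

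## B Proofs for Section 3.2

### B.1 Partial transposes

Partial transposition preserves diagonals and trace inner products. It fixes $rr^\top$ whenever $r=x\otimes y$. If $S=S_1\otimes S_2$, then $(SXS^\top)^\Gamma=SX^\Gamma S^\top$. These facts follow by writing out the indices.

If $d$ and $y$ are the vectorizations of matrices $D$ and $Y$ of the same shape, then

$$y^\top(dd^\top)^\Gamma y=\operatorname{tr}\big((DY^\top)^2\big)\le\|DY^\top\|_F^2\le\|D\|^2\|Y\|_F^2.$$

Hence

$$(dd^\top)^\Gamma\preceq\|D\|^2I. \tag{6}$$

### B.2 Solving the program

By Schur complements, (1)–(3) are semidefinite constraints. The feasible set is compact and lies in a ball of polynomial radius, because $X,Z\succeq0$ have diagonal entries at most $1$ and $\lambda^2$.

There is an explicit feasible point. Take $\mu_e=1/(2N^2)$ and, at level $m$,

$$p_{ijv}=p_0:=\frac1{2N^2(m+1)},\qquad z_{ijv}=(A_{ij}-v)p_0,\qquad X=Z=p_0I.$$

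Since $\|z\|_2^2\le\|p\|_2^2=p_0/2$ and $I^\Gamma=I$, all inequalities hold with inverse-polynomial slack. After the linear equalities are eliminated, the feasible set thus contains a ball of inverse-polynomial radius about this point.

Shrink the set towards this point by the factor $1-1/(50N^2)$. The optimum falls by less than $1/20$. On the smaller set, $\mu_e\ge1/(100N^4)$, so the objective has a polynomial Lipschitz constant. The smaller set also has an inverse-polynomial margin to the original boundary. The ellipsoid method (Grötschel et al., 1988) therefore returns, in polynomial time, a feasible point within $1/10$ of the optimum.

### B.3 Proof of Theorem 2

For each level $m$, intersect the classes of Lemma 1(b) with $H$, and call the nonempty intersections $I_a$. For $j\in H$, let $b_{aj}$ be the common value of $B^m_{ij}$ over $i\in I_a$.

**Proof of (4).** Fix a level and a class $I_a$. Let

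$$\mathcal C=\{(j,v):j\in H,\ v\ge b_{aj}+3/m\}.$$

Let $r$ be the indicator vector of $I_a\times\mathcal C$, and put $\omega=r^\top p$. Since $r$ is a tensor product, (3) gives

$$(r^\top z)^2\le k_m\,r^\top Zr=k_m\,r^\top Z^\Gamma r\le k_m\lambda^2\omega. \tag{7}$$

Next define a linear map $S$ by

$$(Sf)_{ij}=\sum_{v:\,(j,v)\in\mathcal C}f_{ijv},\qquad i\in I_a,\ j\in H.$$

It is the tensor product of a map on the index $i$ and a map on the index $(j,v)$. By (2), $(SXS^\top)^\Gamma$ is positive semidefinite with trace $\omega$. Let $d$ be the vectorization of $E_{I_a\times H}$. Then (2) and (6) give

$$(d^\top Sp)^2\le k_m\langle dd^\top,SXS^\top\rangle=k_m\langle(dd^\top)^\Gamma,(SXS^\top)^\Gamma\rangle\le k_m\lambda^2\omega. \tag{8}$$

On $I_a\times\mathcal C$ we have $v-P_{ij}\ge2/m$ and $A_{ij}=P_{ij}+E_{ij}$. By (1),

$$\frac2m\,p_{ijv}\le(v-P_{ij})p_{ijv}\le E_{ij}p_{ijv}-z_{ijv}+\frac1m\,p_{ijv}.$$

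Summing and using (7) and (8) gives $\omega/m\le2\lambda\sqrt{k_m\omega}$, that is, $\omega\le4\lambda^2k_mm^2$.

The same argument with signs reversed applies to the values $v\le b_{aj}-3/m$. Every $v$ with $|v-P_{ij}|\ge4/m$ falls in one of these two cases. Summing over both cases and at most $k_m$ classes proves (4).

**Proof of (5).** We first show that $\mu=\mathbf 1_{H\times H}$ extends to a feasible point. At level $m$, put

$$p^a_{ijv}=\mathbf 1\{i\in I_a\}\,\mathbf 1\{j\in H,\ v=b_{aj}\}.$$

Let $z^a_{ijv}=E_{ij}$ on the support of $p^a$, and let it be zero elsewhere. Take

$$p=\sum_ap^a,\qquad z=\sum_az^a,\qquad X=\sum_ap^a(p^a)^\top,\qquad Z=\sum_az^a(z^a)^\top.$$

Constraint (1) holds by Lemma 1(b). The inequalities $pp^\top\preceq k_mX$ and $zz^\top\preceq k_mZ$ follow from Cauchy–Schwarz. Each $p^a$ is a tensor product, so $X^\Gamma=X\succeq0$. Each genuine pair receives exactly one value, which gives the last part of (2).

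Viewed as a matrix, $z^a$ is a submatrix of $E$ padded with zeros. The support of $p^a$ is a product set, so $(z^a(z^a)^\top)^\Gamma$ vanishes outside the rows and columns indexed by that support. By (6),

$$(z^a(z^a)^\top)^\Gamma\preceq\lambda^2\operatorname{diag}(p^a).$$

Summing over $a$ verifies (3).

Now let $\mu^*$ be an exact maximizer. It is positive on $\mathcal D$ by Section B.2. Differentiating the objective along the segment towards any feasible $\mu'$ gives

$$\sum_{e\in\mathcal D}\mu'_e/\mu^*_e\le|\mathcal D|. \tag{9}$$

For the computed point $\mu$, put $t_e=\mu_e/\mu_e^*$. Near-optimality and (9) imply

$$\sum_{e\in\mathcal D}(t_e-1-\log t_e)\le1/10.$$

Each term is nonnegative, and a term with $t_e\le1/2$ would be at least $\log2-1/2>1/10$. Hence $\mu_e\ge\mu_e^*/2$ on $\mathcal D$. Applying (9) with $\mu'=\mathbf 1_{H\times H}$ proves (5). ∎

## C Proofs for Section 3.3

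**Proof of Theorem 3.** The MSE is at most one. We may therefore assume $\eta\le1$, and the complement of $\mathcal E$ contributes at most $e^{-n}$.

On $\mathcal E$, Theorem 1 bounds the contribution of $V_0^2$ by

$$Ck/n\le C\big[Q/n+(L/n)^{2/3}\big].$$

If $s=0$, nothing is deleted and the proof is complete. Otherwise $\eta\ge1/n$. Let $m_0$ be the largest level not exceeding $1/\eta$, so that $m_0\ge1/(2\eta)$.

Call a level $m$ *bad* for $e\in\mathcal D\cap H^2$ if $|\widetilde w_e^{\,m}-P_e|>4/m$. In that case, by the definition of a median, weight at least $\mu_e/2$ lies on values at distance at least $4/m$ from $P_e$. By (4),

$$\sum_{e:\ m\text{ is bad for }e}\mu_e\le16\lambda^2k_m^2m^2. \tag{10}$$

Suppose no level up to $m$ is bad for $e$. After the projection at level $m$, the error is at most $8/m$. All later projections are onto intervals containing $P_e$, so they do not increase it.

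Let $\mathcal B$ be the set of pairs with a bad level up to $m_0$. Pairs of $\mathcal D\cap H^2$ outside $\mathcal B$ contribute at most $64/m_0^2\le256\eta$ to the MSE.

For $e\in\mathcal B$, let $m_e$ be the smallest bad level. Level $1$ is never bad, so the error at $e$ is at most $16/m_e$. By Cauchy–Schwarz, (5) and (10),

$$
\begin{aligned}
\sum_{e\in\mathcal B}\frac1{m_e^2}
&\le\Big(\sum_{e\in\mathcal B}\frac1{\mu_e}\Big)^{1/2}\Big(\sum_{e\in\mathcal B}\frac{\mu_e}{m_e^4}\Big)^{1/2}\\
&\le\sqrt{2|\mathcal D|}\ \Big(16\lambda^2\sum_{\text{levels }m\le m_0}\frac{k_m^2}{m^2}\Big)^{1/2}\\
&\le C\sqrt{n|\mathcal D|}\,\Big(Q+L\sqrt{\log(2m_0)}\Big).
\end{aligned}
$$

The last step uses $k_m/m\le(Q+1)/m+4L$ and the fact that levels are powers of two.

Finally, $|\mathcal D|\le2N|V\setminus V_0|$. Theorem 1 and Jensen's inequality give $\mathbb E\sqrt{|\mathcal D|}\le\sqrt{48s(n+s)}$, conditionally on any data in $\mathcal E$. After division by $n^2$, the contribution of $\mathcal B$ is at most $C\eta\big(Q+L\sqrt{\log(2+1/\eta)}\big)$.

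If $s=o(n^{3/2})$, then $\eta\to0$ and the whole bound tends to zero. The claim for the MAE follows from $\mathbb E[\mathrm{MAE}]\le\sqrt{\mathbb E[\mathrm{MSE}]}$. ∎

## D Proofs for Section 4

### D.1 Revealing one planted entry

A *null* $M\times M$ matrix has independent fair bits as entries. To form a *planted* matrix, put each row index in $K_1$ and each column index in $K_2$, independently with probability $\pi$. Then overwrite $K_1\times K_2$ in a null matrix with ones.

Let $\mathbb P_1$ be the planted law conditioned on $1\in K_1\cap K_2$. Let $\mathbb P_0$ be the null law conditioned on the $(1,1)$ entry being one.

**Lemma 2.** *Assume the conjecture and let $\pi=o(M^{-1/2})$. The acceptance probabilities of any polynomial-size randomized circuits under $\mathbb P_0$ and $\mathbb P_1$ differ by $o(1)$.*

*Proof.* Choose $M_0\le M^2$ with $M_0/M\to\infty$ so slowly that $\kappa=\lfloor2\pi M_0\rfloor=o(\sqrt{M_0})$. Given an instance with $M_0$ vertices and clique size $\kappa$, let $F^0$ be the adjacency matrix between two fixed disjoint sets of $M$ vertices.

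Drawing $t$ balls with or without replacement from a two-color urn of $M_0$ balls gives color sequences at total variation distance at most $4t/M_0$ (Diaconis and Freedman, 1980). Rounding $\kappa$ costs a further $O(M/M_0)$. Up to $o(1)$ in total variation, $F^0$ is therefore null, or planted with parameter $2\pi$.

Build a matrix $F$ as follows. Set $F[1,1]=1$, and fill the rest of the first row and column with fresh fair bits. For $a,b\ge2$, copy $F^0[a,b]$ if $F[a,1]=F[1,b]=1$, and otherwise use a fresh fair bit.

In the null case, $F$ has law $\mathbb P_0$.

In the planted case, call a row or column index other than $1$ a *member* if it was planted in $F^0$ and its border bit is one. These $2M-2$ indices independently take three states: member, non-member with bit one, and non-member with bit zero. The state probabilities are

$$\big(\pi,\ \tfrac12-\pi,\ \tfrac12\big)\ \text{ for }F,\qquad\big(\pi,\ \tfrac{1-\pi}2,\ \tfrac{1-\pi}2\big)\ \text{ under }\mathbb P_1.$$

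Given the states, both laws put ones on pairs of members and independent fair bits on the other interior entries. The chi-squared divergence between the two state distributions is $\pi^2/(1-\pi)$. The total Kullback–Leibler divergence is thus at most $2M\pi^2/(1-\pi)=o(1)$.

By Pinsker's inequality, the law of $F$ is within $o(1)$ of $\mathbb P_1$. A distinguisher for $\mathbb P_0$ and $\mathbb P_1$ would therefore contradict the conjecture. ∎

### D.2 Proof of Theorem 4

**Parameters.** Put $\rho=\min\{n,s_n^{2/3}\}$, and suppose that $\mathcal R_n=o(\rho^2/n^2)$ along a subsequence. Let $g=\lfloor\sqrt\rho\rfloor$. Choose integers $h\to\infty$ with $h/g\to0$ so slowly that $M=gh$ satisfies

$$\mathcal R_n=o(M^2/n^2). \tag{11}$$

Pass to a further subsequence on which $M$ is strictly increasing. Set

$$\pi=\frac1{16g},\qquad\delta=\frac M{64n},\qquad q=2^{-1/T}.$$

Then $M\pi^2\to0$. For large $n$, we have $M\le n$ and $2Mg\le s_n$, and $n$ is bounded by a polynomial in $M$.

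Let $w_\pm$ equal $\theta_\pm$ on $[0,\delta)\times[\delta,2\delta)$ and zero elsewhere, where

$$\theta_+=1-q/2,\qquad\theta_-=q/2.$$

Both graphons belong to $\mathcal W(3,0)$.

We may assume that the estimator first permutes the vertex names uniformly at random. This does not increase its worst-case risk, because the adversary could apply the same permutation.

**The construction.** Split $[M]$ into $h$ parts of size $g$. Create a *source* vertex $(a,a')$ for every ordered pair of indices in the same part. Create a separate *target* vertex $(b,b')$ for every such pair. Add $n$ isolated vertices, for a total of $2Mg+n$.

Let $F,F'$ be two binary $M\times M$ matrices. Clone each entry of $F$, independently, into entries of $F_1,\dots,F_T$. A one becomes $T$ ones. A zero becomes a sample from $\mathrm{Bernoulli}(q)^{\otimes T}$ conditioned on not being all ones. Since $q^T=1/2$, a fair bit becomes $T$ independent $\mathrm{Bernoulli}(q)$ bits. Clone $F'$ in the same way.

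In the $t$th graph, independently draw an edge from source $(a,a')$ to target $(b,b')$ with probability

$$\frac{F_t[a,b]+1-F'_t[a',b']}2. \tag{12}$$

There are no other edges.

Run the estimator on these graphs. Let $\Phi(F,F')=1$ if its value on the pair from source $(1,1)$ to target $(1,1)$ exceeds $1/2$, and let $\Phi=0$ otherwise. A polynomial-size randomized circuit computes $\Phi$, up to exponentially small sampling error.

**Planting the first matrix.** Let $F$ be planted and let $F'$ be an independent null matrix. Call an element of $K_1$ *alone* if its part contains no other element of $K_1$, and likewise for $K_2$. Define sets of sources and targets by

$$R^*=\{(a,a'):a\in K_1\text{ is alone}\},\qquad C^*=\{(b,b'):b\in K_2\text{ is alone}\}.$$

On $R^*$, the second coordinate determines the first, and the same holds on $C^*$. Distinct pairs in $R^*\times C^*$ therefore use distinct entries of $F'$. On all these pairs, $F_t[a,b]=1$.

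By (12), conditionally on $K_1,K_2$, the entries on $R^*\times C^*$ are **independent $\mathrm{Bernoulli}(\theta_+)$ variables**, across pairs and across graphs.

**Embedding a genuine sample.** Draw the labels $u_i$ independently of this construction. Let $n_1$ and $n_2$ count the labels in $[0,\delta)$ and $[\delta,2\delta)$. Define the event

$$\mathcal A=\big\{|R^*|,|C^*|\ge M/32\ \text{ and }\ M/128\le n_1,n_2\le M/32\big\}.$$

A part contains exactly one element of $K_1$ with probability $g\pi(1-\pi)^{g-1}\ge15/256$, and then contributes $g$ vertices to $R^*$. The same holds for $C^*$. Also, $n_1$ and $n_2$ are binomial with mean $M/64$. Chebyshev's inequality gives $\Pr[\mathcal A]\to1$. This remains true conditionally on $1\in K_1\cap K_2$, which affects only one part on each side.

On $\mathcal A$, map the first group of $n_1$ vertices into $R^*$ and the second group into $C^*$, by independent uniform injections. Map all other genuine vertices to distinct isolated vertices.

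The event and the injections depend only on the labels, on $K_1,K_2$ and on fresh randomness. Given these, the embedded graphs have exactly the law of a sample from $w_+$.

An adversary can therefore realize this joint law. It draws $K_1,K_2$ and the injections, and completes the genuine graphs by sampling from the conditional law of the construction. It inserts $2Mg\le s_n$ vertices. Outside $\mathcal A$, it does nothing.

**Consequence of a small risk.** We have $|R^*|,|C^*|\le M$. On $\mathcal A$, given the labels, $K_1,K_2$ and the constructed graphs, each pair of $R^*\times C^*$ is thus genuine with probability at least $128^{-2}$. Hence

$$n^2\mathcal R_n\ge\frac1{128^2}\Big(\frac{1-q}2\Big)^2\,\mathbb E\Big[\mathbf 1_{\mathcal A}\ \#\{e\in R^*\times C^*:\widehat w_e\le1/2\}\Big]. \tag{13}$$

The joint law is invariant under permuting the parts and under permuting first and second coordinates separately within parts. This can be done independently for sources and targets. All $(Mg)^2$ source–target pairs therefore contribute equally, and the expectation in (13) equals

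$$(Mg\pi)^2\,\Pr\big[\mathcal A,\ 1\text{ is alone in }K_1\text{ and }K_2,\ \Phi=0\ \big|\ 1\in K_1\cap K_2\big].$$

Since $Mg\pi=M/16$, (11) shows that this probability is $o(1)$. The conditional probability that $1$ fails to be alone on some side is at most $2g\pi=1/8$. Thus

$$\Pr[\Phi=0\mid1\in K_1\cap K_2]\le1/8+o(1).$$

Conditioning further on $F'[1,1]=1$ at most doubles this probability. We conclude that

$$\Pr_{\mathbb P_1\times\mathbb P_0}[\Phi=1]\ge3/4-o(1). \tag{14}$$

**Planting the second matrix.** Now let $F$ be null and $F'$ planted, and exchange the two coordinates in the definitions of $R^*$ and $C^*$. By (12), the entries on $R^*\times C^*$ are independent $\mathrm{Bernoulli}(\theta_-)$ variables. The same argument with $w_-$ gives

$$\Pr_{\mathbb P_0\times\mathbb P_1}[\Phi=1]\le1/4+o(1). \tag{15}$$

A circuit can sample $\mathbb P_0$ by itself. By Lemma 2, both (14) and (15) are within $o(1)$ of $\Pr_{\mathbb P_0\times\mathbb P_0}[\Phi=1]$. This contradiction proves the bound.

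For the last assertion of the theorem, choose $g$ with $g/\sqrt n\to\infty$, $g=o(n)$ and $2ng\le s_n$. Take $h=\lfloor n/g\rfloor$ and $\delta=1/64$. Then $M/n\to1$, and the graphons $w_\pm$ do not depend on $n$. Consistency for both of them, against all adversaries, gives (11) for the only two graphons used in the proof. The same contradiction follows. ∎

### D.3 Proof of Proposition 1

**(a)** Put $m=\lceil\log n\rceil$ and $\ell=\lceil3m^2\log n\rceil$. A *patch* is a triple $(I,J,v)$, with nonempty $I,J\subseteq V$ and $v\in\mathbb G_m$, such that every $\ell\times\ell$ submatrix of $A_{I\times J}$ has mean within $2/m$ of $v$.

By Hoeffding's inequality, except with probability $2n^{2\ell}e^{-2\ell^2/m^2}=o(1)$, all $\ell\times\ell$ submatrices of $E$ have mean in $[-1/m,1/m]$. On this event, the at most $k_m^2$ nonempty blocks of $B^m$ restricted to $H$ are patches.

Choose weights $\nu\ge0$ on patches to maximize

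$$\sum_{e\in V^2}\log\mu_e-\sum_{(I,J,v)}\nu(I,J,v)\,(|I|+|J|),$$

where $\mu_e$ is the total weight of patches containing $e$. The maximum exists because single pairs are patches and the linear penalty dominates at infinity. At each pair, output the weighted median of the values of the patches containing it.

Optimality has two consequences.

- Increasing the weight of a patch shows that $\sum_{e\in I\times J}1/\mu_e\le|I|+|J|$. For a genuine block, this is at most $2n$.
- The total weight $\nu_i$ of patches containing row $i$ is at most $N$, and likewise for columns. Indeed, removing that row from a fraction $t$ of each such patch, and discarding empty patches, changes the objective by at least $N\log(1-t)+t\nu_i$.

Fix a genuine block. A patch whose value differs from the block's by more than $4/m$ meets it in an $a\times b$ rectangle with $\min(a,b)<\ell$, so $ab\le\ell(a+b)$. Such patches put total weight at most $2\ell nN$ on the entries of the block.

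By Cauchy–Schwarz, at most $\sqrt{2n\cdot4\ell nN}$ of its medians differ from its value by more than $4/m$. Therefore

$$\mathcal R_n\le\frac{25}{m^2}+\frac{k_m^2\sqrt{8\ell(n+s)}}n+o(1)\to0.$$

**(b)** Put $\delta=\sqrt s/(2n)$, and let $\xi=\pm1$ on the two halves of $[\delta,1]$. Take $w(x,y)=1/2+\xi(y)/4$ for $x<\delta\le y$, and zero elsewhere.

Condition on the set $R$ of vertices with labels below $\delta$, and let $r=|R|$. By Chebyshev's inequality, $\sqrt s/4\le r\le3\sqrt s/4$ with probability at least $1/2$. We work on this event.

Create an $r\times r$ grid of vertices. For $j\notin R$, draw independent fair signs $x_{aj},y_{bj}$, and join $(a,b)$ to $j$ with probability $1/2+(x_{aj}+y_{bj})/4$. There are no other edges.

Choose one of the $2r$ grid lines uniformly as the image of $R$, and set $\xi(u_j)$ equal to that line's sign for $j$. The crossing lines have independent signs, so the genuine graph has the correct law. Fewer than $r^2\le s$ vertices are fake.

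Each grid vertex lies on two lines, whose target values for $j$ differ by $(x_{aj}-y_{bj})/4$. The choice of line is independent of the signs and of the observed graph. Since $(t-\alpha)^2+(t-\beta)^2\ge(\alpha-\beta)^2/2$, the expected total squared error is at least

$$\frac1{2r}\cdot r^2(n-r)\cdot\frac1{16}=\frac{r(n-r)}{32}\ge\frac{n\sqrt s}{256}.$$

Multiplying by the probability $1/2$ and dividing by $n^2$ proves the claim. ∎
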